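\documentclass[12pt]{article}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the percentile bounds for independent non-identical random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Xia's concentration inequality for the percentiles of independent random variables with different continuous distributions. It also proves the resulting bound on the median in terms of the harmonic mean of the scale parameters. We subtract the claimed bound from the tail probability and look at a point where the difference is largest. There the first-order condition gives the inequality in one display. No concentration inequality is quoted, and no moment generating function, second derivative or tuning parameter appears. All constants are preserved.
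\end{abstract}

\section{Introduction}\label{sec:intro}
The median and other sample percentiles are basic tools of robust estimation. For an i.i.d.\ sample with positive density at the relevant quantile, their error is of order $n^{-1/2}$. For independent variables with different distributions, Xia \cite[Theorem~2]{xia} showed that a percentile concentrates around the quantile of the averaged distribution function. For centered variables with scales $\sigma_1,\cdots,\sigma_n$ that are not too dispersed, this gives \cite[Theorem~5]{xia}
$$
\big|{\rm Med}(X_1,\cdots,X_n)\big|=O_P\bigg(\frac{\sqrt n}{\sum_{k=1}^n\sigma_k^{-1}}\bigg).
$$
See \cite{dllz} and \cite{louati} for later bounds which allow arbitrary scales.

All three papers rely on Hoeffding's inequality \cite{hoeffding63}. In \cite{xia} it carries the whole probabilistic content, since a percentile exceeds a level exactly when enough observations do. What has to be proved is this: if $S$ counts the successes in $n$ independent trials, and $a=r-\EE S\geq0$, then
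\begin{equation}\label{eq:goal}
P:=\PP(S\geq r)\ \leq\ G:=e^{-2a^2/n}.
\end{equation}
The usual proof passes through exponential moments and Hoeffding's lemma. Other proofs are surveyed in \cite{mulzer}. Four of the five given there put an exponential weight on $S$ and reach a relative entropy bound, after which (\ref{eq:goal}) still requires Pinsker's inequality. The fifth loses the constant $2$.

An example shows how to do without exponential weights. Let $0<r\leq n$ and let all trials have the same success probability $q$. Differentiating the binomial probabilities gives
$$
q(1-q)P'=\EE\big[(S-nq){\bf 1}_{\{S\geq r\}}\big]\geq aP.
$$
So $P'\geq4aP$ for $0<q<r/n$, whereas $G'=4aG$. The ratio $P/G$ therefore increases with $q$, and it is at most $1$ at $q=r/n$. Arguments of this kind are familiar in percolation theory as exponential steepness; see \cite[Section~2.5]{grimmett}. With unequal probabilities, the same computation controls only one weighted sum of $n$ partial derivatives.

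\smallskip
{\it Question: can we conclude from this one sum, without first reducing to equal probabilities?}
\smallskip

We can, because that sum is the same for $P$ and for $G$ at a maximum of $P-G$. Two ingredients of the argument are old. The derivative identity is the covariance form of the Margulis--Russo formula (\cite{margulis}, \cite{russo}). Maximizing over the success probabilities goes back to Chebyshev \cite{chebyshev} and Hoeffding \cite{hoeffding56}, who maximize $P$ with $\EE S$ fixed and determine the maximizers. Here we subtract $G$ and leave $\EE S$ free, so the maximizer never has to be found. We are not aware of an earlier proof of (\ref{eq:goal}) along these lines.

Section~\ref{sec:general} contains the complete proof of the percentile inequality and compares it with the usual one. Section~\ref{sec:scale} treats the median of a scale family. Section~\ref{sec:other} applies the same argument to percentiles far from the median.

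\section{Concentration of percentiles for general continuous distributions}\label{sec:general}
Let $X_1,\cdots,X_n$ be independent, with continuous distribution functions $F_1,\cdots,F_n$ and order statistics $X^{(1)}\geq\cdots\geq X^{(n)}$. Following \cite{xia}, put
$$
F_N=\frac1n\sum_{k=1}^nF_k,\qquad F_N^{-1}(u)=\inf\{x:F_N(x)\geq u\}\quad(0<u<1).
$$
We first prove (\ref{eq:goal}), which is the Bernoulli case of Hoeffding's inequality.

\begin{lemma}\label{lem:count}
Let $S$ count how many of $n$ independent events occur. For every real $r\geq\EE S$,
$$
\PP(S\geq r)\leq\exp\big(-2(r-\EE S)^2/n\big).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $q_1,\cdots,q_n$ be the probabilities of the events. For $I\subseteq\{1,\cdots,n\}$, the product $w_I=\prod_{k\in I}q_k\prod_{k\notin I}(1-q_k)$ satisfies, with $\partial_k=\partial/\partial q_k$,
\begin{equation}\label{eq:derivative}
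q_k(1-q_k)\,\partial_kw_I=({\bf 1}_{\{k\in I\}}-q_k)\,w_I.
\end{equation}
Fix $r$ and regard
$$
a=r-\sum_{k}q_k,\qquad P=\sum_{|I|\geq r}w_I,\qquad G=e^{-2a^2/n}
$$
as functions of $q$. It is enough to show $P\leq G$ at a point where $P-G$ attains its maximum over the compact set $\{q\in[0,1]^n:a\geq0\}$. If $a=0$ there, then $P\leq1=G$. If $a>0$, then for each $k$ either $q_k(1-q_k)=0$, or $q_k$ can move in both directions and so $\partial_kP=\partial_kG=4aG/n$. Hence
\begin{equation}\label{eq:chain}
aP\ \leq\ \sum_{|I|\geq r}\Big(|I|-\sum_kq_k\Big)w_I
\ \overset{(\ref{eq:derivative})}{=}\ \sum_kq_k(1-q_k)\,\partial_kP
\ =\ \frac{4aG}{n}\sum_kq_k(1-q_k)\ \leq\ aG,
\end{equation}
because $q_k(1-q_k)\leq\frac14$. Divide by $a$.
\end{proof}

The main theorem, \cite[Theorem~2]{xia}, follows by counting the observations beyond a level. This step is classical and is the same as in \cite{xia}.

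\begin{theorem}\label{thm:general}
Let $p\in(0,1)$ with $pn\geq1$, and write $m=\floor{pn}$ and $\tau=F_N^{-1}(1-p)$. For $t>0$, set
$$
\varphi_F^{\pm}(t)=\frac mn+F_N(\tau\pm t)-1.
$$
Then
\begin{align*}
\PP\big(X^{(m)}\geq\tau+t\big)&\leq\exp\big(-2n[\varphi_F^+(t)]^2\big)\quad\textrm{whenever }\varphi_F^+(t)\geq0,\\
\PP\big(X^{(m)}\leq\tau-t\big)&\leq\exp\big(-2n[\varphi_F^-(t)]^2\big)\quad\textrm{for every }t>0.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By continuity, $\PP(X_k\geq x)=1-F_k(x)$ and $F_N(\tau)=1-p$. If $X^{(m)}\geq\tau+t$, then at least $r=m$ of the events $\{X_k\geq\tau+t\}$ occur, and for these events $r-\EE S=n\varphi_F^+(t)$. If $X^{(m)}\leq\tau-t$, then at least $r=n-m$ of the events $\{X_k\leq\tau-t\}$ occur, and for these $r-\EE S=-n\varphi_F^-(t)\geq pn-m\geq0$. Apply Lemma~\ref{lem:count} in each case.
\end{proof}

\begin{remark}\label{rmk:compare}
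The shortest earlier proof of Lemma~\ref{lem:count} known to us has the following steps.
\begin{enumerate}
\item Introduce $\lambda>0$ and apply Markov's inequality to $e^{\lambda S}$.
\item Factor $\EE e^{\lambda S}=\exp\sum_k\psi_k(\lambda)$, where $\psi_k(\lambda)=\log(1-q_k+q_ke^\lambda)$.
\item Differentiate twice and recognize that $\psi_k''=\psi_k'(1-\psi_k')\leq\frac14$.
\item Use Taylor's theorem to get Hoeffding's lemma, $\psi_k(\lambda)\leq q_k\lambda+\lambda^2/8$.
\item Minimize $-\lambda a+n\lambda^2/8$ over $\lambda$.
\end{enumerate}
The proof above shares the inequality $x(1-x)\leq\frac14$ with this one. But it works directly with the two sides of the claim, with no auxiliary parameter and no intermediate lemma. Its only analytic inputs are that a continuous function on a compact set has a maximum and that a derivative vanishes at an interior maximum.
\end{remark}

The version for densities, \cite[Corollary~3]{xia}, follows at once. Let $I_p=0$ if $pn$ is an integer and $I_p=1$ otherwise.

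\begin{corollary}\label{cor:density}
In Theorem~\ref{thm:general}, let each $F_k$ be differentiable and put $s=\sum_{k}\inf_{|u-\tau|\leq t}F_k'(u)$. If $ts\geq2I_p$, then
$$
\PP\big(X^{(m)}\geq\tau+t\big)\leq\exp\Big(-\frac{2t^2s^2}{n(1+I_p)^2}\Big),\qquad
\PP\big(X^{(m)}\leq\tau-t\big)\leq\exp\Big(-\frac{2t^2s^2}{n}\Big).
$$
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
We have $pn-I_p\leq m\leq pn$. The mean value theorem then gives $n\varphi_F^+(t)\geq ts-I_p\geq ts/(1+I_p)$ and $-n\varphi_F^-(t)\geq ts$.
\end{proof}

\section{Bounds for the median of a scale family}\label{sec:scale}
We turn to the harmonic mean bound. A {\it sample median} is any statistic $M$ such that at least $n/2$ observations are $\geq M$ and at least $n/2$ are $\leq M$. For even $n$ this covers both middle observations and their average.

\begin{definition}[scale family]\label{def:scale}
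The variables $X_1,\cdots,X_n$ form a scale family with base distribution function $D$ and scales $\sigma_1,\cdots,\sigma_n>0$ if $F_k(x)=D(x/\sigma_k)$ for every $k$.
\end{definition}

\begin{theorem}\label{thm:scale}
Let the independent variables $X_1,\cdots,X_n$ form a scale family in which $D(0)=\frac12$ and $D$ has a continuous density $d$. For $t>0$, put
$$
b=t\cdot\sum_{k=1}^n\sigma_k^{-1}\cdot\min_{|u|\leq t,\ 1\leq j\leq n}d\Big(\frac{u}{\sigma_j}\Big).
$$
Then, for every $n$, every sample median satisfies $\PP(|M|\geq t)\leq2\exp(-2b^2/n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
If $M\geq t$, then at least $r=n/2$ of the events $\{X_k\geq t\}$ occur. For these events,
$$
r-\EE S=\sum_{k=1}^n\int_0^t\frac1{\sigma_k}\,d\Big(\frac u{\sigma_k}\Big)\,{\rm d}u\geq b.
$$
Lemma~\ref{lem:count} gives $\PP(M\geq t)\leq\exp(-2b^2/n)$. The same argument applies to $-X_1,\cdots,-X_n$.
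\end{proof}

\begin{remark}
For even $n$ this is \cite[Theorem~5]{xia}. For odd $n$, that theorem gives the weaker bound $2\exp(-b^2/(2n))$ when $b\geq2$, because its proof uses $X^{(\floor{n/2})}$ as the median. That convention is covered too: take $r=(n-1)/2$ above, so that $r-\EE S\geq b-\frac12\geq b/2$ as soon as $b\geq1$.
\end{remark}

\subsection{Median of independent normal, Cauchy and Laplace random variables}
The explicit bounds in \cite[Corollaries~6, 12 and 14]{xia} share one form.

\begin{corollary}\label{cor:examples}
In Theorem~\ref{thm:scale}, suppose that $d\geq c>0$ on $[-\frac12,\frac12]$. If $v>0$ satisfies
$$
t:=\frac{\sqrt{nv}}{c\sum_{k=1}^n\sigma_k^{-1}}\leq\frac12\min_{1\leq k\leq n}\sigma_k,
$$
then $\PP(|M|\geq t)\leq2e^{-2v}$. One may take $c=0.35$ for the standard normal density, $c=4/(5\pi)$ for the standard Cauchy density and $c=1/(2\sqrt e)$ for the standard Laplace density.
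\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For $|u|\leq t$ we have $|u/\sigma_j|\leq\frac12$, so $b\geq\sqrt{nv}$. The minima of the three densities on $[-\frac12,\frac12]$ are $e^{-1/8}/\sqrt{2\pi}>0.35$, $4/(5\pi)$ and $1/(2\sqrt e)$.
\end{proof}

\section{Other percentiles, far from the median}\label{sec:other}
Xia points out that Theorem~\ref{thm:general} is loose for extreme percentiles. Changing $G$ in our proof gives the sharper relative entropy bound of \cite[Theorem~1]{hoeffding63}, stated here for order statistics. The previous sections do not depend on it.

\begin{theorem}\label{thm:entropy}
In the setting of Section~\ref{sec:general}, let $1\leq m<n$ be an integer and let $x$ satisfy $\mu:=n(1-F_N(x))\leq m$. Then
$$
\PP\big(X^{(m)}\geq x\big)\leq g(\mu):=\Big(\frac\mu m\Big)^m\Big(\frac{n-\mu}{n-m}\Big)^{n-m}.
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
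The polynomial $g$ satisfies $g(m)=1$ and $\mu(1-\mu/n)g'(\mu)=(m-\mu)g(\mu)$. In particular $g'\geq0$ on $[0,m]$. Repeat the proof of Lemma~\ref{lem:count} for the events $\{X_k\geq x\}$, with $r=m$, $\mu=\sum_kq_k$ and $G=g(\mu)$. Again $G=1$ when $a=0$. At a maximum of $P-G$ with $a>0$, the chain (\ref{eq:chain}) becomes
$$
aP\leq g'(\mu)\sum_kq_k(1-q_k)\leq g'(\mu)\,\mu\Big(1-\frac\mu n\Big)=aG,
$$
since $\sum_kq_k^2\geq\mu^2/n$.
\end{proof}

\section{Discussion}
The proof is a comparison principle for the operator $L=\sum_kq_k(1-q_k)\partial_k$. The tail probability satisfies $LP\geq aP$, the bound satisfies $LG\leq aG$, and $LP=LG$ at a maximum of $P-G$ with $a>0$. The argument uses the product form of the probabilities $w_I$, so it does not address the question in \cite{xia} about medians of dependent normal variables. It would be interesting to know whether some class of dependent samples admits an operator that plays the role of $L$.

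\end{document}
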